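# Large p Small n Data: A Short Proof of the Generalized Hotelling's Theorem under Its Sharp Assumption

Claude

*Autonomous unpublished manuscript*

**Keywords:** Large p small n data, Hotelling's $T^2$, Moore–Penrose inverse, Singular Wishart matrix.

**AMS Subject Classification:** 62H10, 62H15.

### Abstract

We give a short proof of the $\chi^2$ limit of the generalized Hotelling's $T^2$ for normal data, when the sample size is fixed and the number $p$ of components diverges. Secchi, Stamm and Vantini (2011) state this limit assuming that $tr(\Sigma_p)/p$ and $tr(\Sigma_p^2)/p$ have finite positive limits. We show by an example that these assumptions are not sufficient. Under them, we prove that the limit holds if and only if $tr(\Sigma_p^4)/p^2\to0$, a condition that the original proof uses tacitly. Our proof therefore covers every case in which the statement is true. It writes the statistic as a product of three scalars: one is exactly $\chi^2$, and the other two are controlled by second moments.

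## 1 Introduction

In genomics, spectroscopy and medical imaging, thousands of variables are often recorded on a handful of sample units. The sample covariance matrix is then singular, and Hotelling's $T^2$ cannot be computed. A natural remedy is to use the Moore–Penrose inverse, and to calibrate the resulting statistic by letting the dimension $p$ grow while the sample size $n$ stays fixed.

This statistic was proposed by Srivastava (2007). He found its exact law for covariance matrices proportional to the identity, and asymptotic results for more general ones. Secchi, Stamm and Vantini (2011), henceforth SSV, state in their Theorem 3 a $\chi^2$ limit for fixed $n$, with assumptions on $tr(\Sigma_p)$ and $tr(\Sigma_p^2)$ only. Their proof conditions on the sample eigenvectors, a route which to our knowledge goes back to Srivastava (2007). It must then find the limit of $\Sigma_p$ compressed to the random span of those eigenvectors. This takes an auxiliary random orthogonal matrix, Prokhorov's Theorem, limits of matrix square roots, and product rules for generalized inverses. The work later appeared as Secchi, Stamm and Vantini (2013). Our comments on statements and assumptions refer to the 2011 report only.

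Two other lines of research are relevant. Hall, Marron and Neeman (2005) observed that a few independent high-dimensional observations tend to be nearly orthogonal and of nearly equal length; see also Ahn, Marron, Muller and Chi (2007) and Jung and Marron (2009). Our Lemma 3 is a version of this known fact, which SSV also use. Separately, Chen and Qin (2010) studied tests based on inner products of the observations under the condition $tr(\Sigma_p^4)=o\{(tr\,\Sigma_p^2)^2\}$. Under that condition and for fixed $n$, Li (2022) proved the joint asymptotic normality of these inner products by a martingale central limit theorem. The same condition turns out to be decisive here.

Our strategy is to condition on the normal vector, as in the textbook proof of Hotelling's Theorem (Muirhead, 1982, Section 3.2), and to compare the generalized inverse $W^+$ of the Wishart matrix with $W$ itself. The non-zero eigenvalues of $W$ are nearly equal, so $W^+$ is nearly a multiple of $W$. A quadratic form in $W$, in turn, is exactly a scaled $\chi^2$. The argument needs no information on the law of the eigenvectors, no compactness argument and no central limit theorem.

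It also shows that **Theorem 3 of SSV is false as printed**, so we cannot prove it in that form. We prove it for every sequence of covariance matrices that satisfies their assumptions and $tr(\Sigma_p^4)/p^2\to0$. We also prove that it fails for every other sequence satisfying their assumptions.

Section 2 contains the theorem, its proof and an explicit counterexample. Section 3 gives the one-sample and two-sample consequences. Section 4 compares the two proofs and disproves the exact laws conjectured by SSV. One short moment computation is placed in Appendix A.

## 2 Generalized Hotelling's Theorem

Throughout, $\Sigma_p$ is a positive definite $p\times p$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and $t_k=tr(\Sigma_p^k)$. All these numbers depend on $p$. The symbols $\xi,\xi_1,\xi_2,\dots$ denote independent $N(0,1)$ variables. We first recall the classical result, which serves only as a model.

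**Theorem 1** (Hotelling's Theorem). *Let $m\ge p\ge1$ and suppose that:*

*(i) $\mathbf X\sim N_p(\mu_p,\Sigma_p)$;*

*(ii) $W\sim Wishart_p(\Sigma_p,m)$;*

*(iii) $\mathbf X$ is independent of $W$.*

*Then $\frac{m-p+1}{p}(\mathbf X-\mu_p)'W^{-1}(\mathbf X-\mu_p)\sim F(p,m-p+1)$.*

When $p>m$ the matrix $W$ is singular. Let $\ell_j$ be its non-zero eigenvalues and $\mathbf e_j$ corresponding orthonormal eigenvectors. Then $W$ and its Moore–Penrose inverse are

$$
W=\sum_j\ell_j\,\mathbf e_j\mathbf e_j',\qquad W^+=\sum_j\ell_j^{-1}\,\mathbf e_j\mathbf e_j'. \tag{1}
$$

**Theorem 2** (Generalized Hotelling's Theorem, sharp form). *Fix $m\ge1$. Suppose that (i), (ii) and (iii) hold for every $p$, and that:*

*(iv) $t_1/p\to a_1$ and $t_2/p\to a_2$, with $0<a_1,a_2<\infty$.*

*Then, as $p\to\infty$,*

$$
Q_p:=\frac{a_1^2}{a_2}\,p\,(\mathbf X-\mu_p)'W^+(\mathbf X-\mu_p)\xrightarrow{\mathscr D}\chi^2(m)
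$$

*if and only if*

*(v) $t_4/p^2\to0$.*

SSV write $\overline\sigma$ for $a_1$ and $\overline{\sigma^2}$ for $a_2$.

Only the joint law of $\mathbf X-\mu_p$ and $W$ matters. We may therefore take $\mu_p=\mathbf 0$ and $W=\sum_{i=1}^m\mathbf Y_i\mathbf Y_i'$, where $\mathbf X,\mathbf Y_1,\dots,\mathbf Y_m$ are independent $N_p(\mathbf 0,\Sigma_p)$. The proof rests on the identity

$$
\frac{t_1^2}{t_2}\,\mathbf X'W^+\mathbf X
=\underbrace{\frac{\mathbf X'W\mathbf X}{\mathbf X'\Sigma_p\mathbf X}}_{K_p}\;\cdot\;
\underbrace{\frac{t_1^2\,\mathbf X'W^+\mathbf X}{\mathbf X'W\mathbf X}}_{D_p}\;\cdot\;
\underbrace{\frac{\mathbf X'\Sigma_p\mathbf X}{t_2}}_{R_p} \tag{2}
$$

and on the following bound, proved in a few lines in Appendix A.

**Lemma 3.** *Under (ii),*

$$
E\sum_j\Big(\frac{\ell_j}{t_1}-1\Big)^2\le m(m+1)\,\frac{t_2}{t_1^2}.
$$

*Proof of Theorem 2.* By (iv), $Q_p$ equals the left side of (2) times a deterministic factor tending to 1. We examine the three factors on the right.

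*The factor $K_p$.* Almost surely $\mathbf X'\Sigma_p\mathbf X>0$. Given $\mathbf X$, the $m$ variables $\mathbf Y_i'\mathbf X$ are independent $N(0,\mathbf X'\Sigma_p\mathbf X)$, and their squares add up to $\mathbf X'W\mathbf X$. Hence $K_p\sim\chi^2(m)$, independently of $\mathbf X$. In particular $\mathbf X'W\mathbf X>0$ almost surely, so (2) is well defined.

*The factor $D_p$.* By (1), $D_p$ is a weighted average of the numbers $(t_1/\ell_j)^2$, with weights proportional to $\ell_j(\mathbf e_j'\mathbf X)^2$. By (iv), $t_2/t_1^2\to0$. Lemma 3 and Markov's Inequality then give $\max_j|\ell_j/t_1-1|\to0$ in probability. Hence $D_p\to1$ in probability.

*The factor $R_p$.* Writing $\mathbf X$ in an orthonormal eigenbasis of $\Sigma_p$, with coordinates $\sqrt{\lambda_k}\,\xi_k$, gives

$$
R_p=\sum_{k=1}^p\frac{\lambda_k^2}{t_2}\,\xi_k^2,\qquad E[R_p]=1,\qquad \mathrm{var}[R_p]=\frac{2t_4}{t_2^2}. \tag{3}
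$$

By (iv), this variance tends to 0 exactly when (v) holds.

*Sufficiency.* Under (v), Chebyshev's Inequality gives $R_p\to1$ in probability. Slutsky's Theorem applied to (2) yields $Q_p\xrightarrow{\mathscr D}\chi^2(m)$.

*Necessity.* Suppose that $Q_p\xrightarrow{\mathscr D}\chi^2(m)$. Since $D_p\to1$ in probability, also $K_pR_p\xrightarrow{\mathscr D}\chi^2(m)$. The weights in (3) add up to 1, so convexity gives $E[R_p^3]\le E[\xi^6]=15$. As $K_p$ and $R_p$ are independent, the third moments of $K_pR_p$ are bounded. Thus $(K_pR_p)^2$ is uniformly integrable, and the second moments converge:

$$
m(m+2)\big(1+\mathrm{var}[R_p]\big)=E[(K_pR_p)^2]\longrightarrow m(m+2).
$$

Therefore $\mathrm{var}[R_p]\to0$, which is (v). □

### Remarks about Theorem 2

1. **Assumption (iv) does not imply (v).** Let $\Sigma_p=I_p+\mathbf v\mathbf v'$, where $v_k=(\sqrt k-\sqrt{k-1})^{1/2}$ for $k=1,\dots,p$. These are the nested covariance matrices of a one-factor model in which every component has variance at most 2. Since $\mathbf v'\mathbf v=\sqrt p$, the eigenvalues are $1+\sqrt p,1,\dots,1$, and
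   $$
   t_1=p+\sqrt p,\qquad t_2=2p+2\sqrt p,\qquad t_4/p^2\to1 .
   $$
   So (iv) holds with $a_1=1$ and $a_2=2$, while (v) fails. By (3) and the law of large numbers, $R_p\xrightarrow{\mathscr D}(1+\xi^2)/2$. Hence
   $$
   Q_p\xrightarrow{\mathscr D}\frac{1+\xi^2}{2}\,K,\qquad K\sim\chi^2(m)\text{ independent of }\xi. \tag{4}
   $$
   This limit has second moment $\frac32m(m+2)$, so it is not $\chi^2(m)$. This is a counterexample to Theorem 3 of SSV for every $m$.

2. **The original proof also needs (v).** In their Appendix B, SSV set $\lim_{p}(1+\delta_{ij})\,tr(\Lambda_p^4)/p^2$ equal to zero, where $\Lambda_p=diag(\lambda_1,\dots,\lambda_p)$. That step is precisely (v).

3. **Condition (v) is mild.** Since $\lambda_1^4\le t_4\le\lambda_1^2t_2$, under (iv) it is equivalent to $\lambda_1=o(\sqrt p)$. It holds whenever $t_4/p$ is bounded. In particular it holds for uniformly bounded eigenvalues, which covers assumption (iv') of SSV and all their simulation models.

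4. **A $\chi^2$ limit survives under (i)–(iv) alone**, if the normalization is random. The treatment of $K_p$ and $D_p$ did not use (v), so
   $$
   t_1^2\,\frac{(\mathbf X-\mu_p)'W^+(\mathbf X-\mu_p)}{(\mathbf X-\mu_p)'\Sigma_p(\mathbf X-\mu_p)}=K_pD_p\xrightarrow{\mathscr D}\chi^2(m).
   $$

5. **The limits in (iv) need not exist.** Suppose only (i)–(iii) and $t_4/t_2^2\to0$. Hölder's Inequality gives $t_2^3\le t_1^2t_4$, so $t_2/t_1^2\le t_4/t_2^2\to0$. The same proof shows that $\frac{t_1^2}{t_2}(\mathbf X-\mu_p)'W^+(\mathbf X-\mu_p)\xrightarrow{\mathscr D}\chi^2(m)$.

## 3 Inference for the Mean of One or Two Normal Populations

Theorem 2 gives the sharp form of the two corollaries on which SSV base their tests and confidence regions.

**Corollary 4** (One population). *Fix $n\ge2$. Let $\overline{\mathbf X}$ and $S$ be the sample mean and sample covariance matrix of $n$ independent $N_p(\mu_p,\Sigma_p)$ observations, and suppose (iv). Then, as $p\to\infty$,*

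$$
\frac{a_1^2}{a_2}\,\frac{np}{n-1}\,(\overline{\mathbf X}-\mu_p)'S^+(\overline{\mathbf X}-\mu_p)\xrightarrow{\mathscr D}\chi^2(n-1)
$$

*if and only if (v) holds.*

*Proof.* The vector $\sqrt n(\overline{\mathbf X}-\mu_p)$ and the matrix $W=(n-1)S$ satisfy (i)–(iii) with mean zero and $m=n-1$. Moreover $W^+=S^+/(n-1)$. □

**Corollary 5** (Two populations). *Fix $n_a,n_b\ge1$ with $m=n_a+n_b-2\ge1$. Take independent random samples of these sizes from $N_p(\mu_{pa},\Sigma_p)$ and $N_p(\mu_{pb},\Sigma_p)$, and suppose (iv). Let $S_{pooled}$ be the pooled sample covariance matrix and $\mathbf d=(\overline{\mathbf X}_a-\overline{\mathbf X}_b)-(\mu_{pa}-\mu_{pb})$. Then, as $p\to\infty$,*

$$
\frac{a_1^2}{a_2}\,\frac pm\,\frac{n_an_b}{n_a+n_b}\;\mathbf d'S_{pooled}^+\,\mathbf d\xrightarrow{\mathscr D}\chi^2(m)
$$

*if and only if (v) holds.*

*Proof.* The vector $\{n_an_b/(n_a+n_b)\}^{1/2}\mathbf d$ and the matrix $W=mS_{pooled}$ satisfy (i)–(iii) with mean zero. □

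A failure of (v) can matter for inference. Consider the test that rejects when the statistic of Corollary 4 exceeds the upper $\alpha$-quantile $\chi^2_\alpha(n-1)$. In the model of Remark 1, formula (4) shows that its $p$-asymptotic level is

$$
\mathbb P\Big(\frac{1+\xi^2}{2}\,K>\chi^2_\alpha(n-1)\Big),\qquad K\sim\chi^2(n-1).
$$

If we now let $n$ grow, $K/\chi^2_\alpha(n-1)\to1$ in probability. This level therefore tends to $\mathbb P(\xi^2>1)\approx0.317$, whatever the nominal $\alpha\in(0,1)$.

## 4 Discussion

Identity (2) separates the roles of the assumptions. Normality and independence make $K_p$ exactly $\chi^2(m)$. Assumption (iv) makes $D_p$ tend to 1, and condition (v) makes $R_p$ tend to 1. The only estimate shared with the proof of SSV is the concentration of the non-zero eigenvalues of $W$, which is the easy part of their Lemma 4. The hard part, the limit of $\Sigma_p$ compressed to the sample eigenspace, is replaced by the variance of the scalar sum (3). The same variance yields the converse.

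SSV end by conjecturing exact $F$ laws for arbitrary $\Sigma_p$ (their Conjectures 7 and 8). We read the degrees of freedom in the order given in the text preceding those conjectures, which is the order consistent with the case $\Sigma_p=I_p$. For $p>m$, both conjectures then assert that

$$
\frac{t_1^2}{t_2}\,\frac{p-m+1}{pm}\,(\mathbf X-\mu_p)'W^+(\mathbf X-\mu_p)\sim F(m,p-m+1).
$$

Since $m$ times an $F(m,p-m+1)$ variable tends in law to $\chi^2(m)$, this contradicts (4). Both conjectures are therefore false: for each $m$, they fail in the model of Remark 1 for all sufficiently large $p$. By Remark 5, the $F$ law remains a valid $p$-asymptotic approximation when $t_4/t_2^2\to0$.

## A Proof of Lemma 3

Let $Y$ be the $p\times m$ matrix with columns $\mathbf Y_1,\dots,\mathbf Y_m$. The non-zero eigenvalues of $W=YY'$ are, with multiplicities, those of the symmetric matrix $Y'Y$. Hence

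$$
\sum_j(\ell_j-t_1)^2\le tr\big[(Y'Y-t_1I_m)^2\big]=\sum_{i}(\mathbf Y_i'\mathbf Y_i-t_1)^2+\sum_{i\ne h}(\mathbf Y_i'\mathbf Y_h)^2 .
$$

Each $\mathbf Y_i'\mathbf Y_i$ is distributed as $\sum_k\lambda_k\xi_k^2$, so it has mean $t_1$ and variance $2t_2$. For $i\neq h$, independence gives $E[(\mathbf Y_i'\mathbf Y_h)^2]=tr\big(E[\mathbf Y_i\mathbf Y_i']\,E[\mathbf Y_h\mathbf Y_h']\big)=t_2$. The right side thus has expectation $2mt_2+m(m-1)t_2=m(m+1)t_2$. Dividing by $t_1^2$ gives the claim. □

## References

Ahn, J., Marron, J. S., Muller, K. M. and Chi, Y.-Y. (2007), "The high-dimension, low-sample-size geometric representation holds under mild conditions," *Biometrika*, 94, 760–766.

Chen, S. X. and Qin, Y.-L. (2010), "A two-sample test for high-dimensional data with applications to gene-set testing," *Ann. Statist.*, 38, 808–835.

Hall, P., Marron, J. S. and Neeman, A. (2005), "Geometric representation of high dimension, low sample size data," *J. R. Statist. Soc. B*, 67, 427–444.

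Jung, S. and Marron, J. S. (2009), "PCA consistency in high dimension, low sample size context," *Ann. Statist.*, 37, 4104–4130.

Li, J. (2022), "Finite sample t-tests for high-dimensional means," arXiv:2203.08786.

Muirhead, R. J. (1982), *Aspects of Multivariate Statistical Theory*, Wiley, New York.

Secchi, P., Stamm, A. and Vantini, S. (2011), "Large p small n data: inference for the mean," MOX–Report 06/2011, Politecnico di Milano.

— (2013), "Inference for the mean of large p small n data: a finite-sample high-dimensional generalization of Hotelling's theorem," *Electron. J. Statist.*, 7, 2005–2031.

Srivastava, M. S. (2007), "Multivariate theory for analyzing high dimensional data," *J. Japan Statist. Soc.*, 37, 53–86.
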